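\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{theoremA}{Theorem A}
\newtheorem*{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\I}{\mathbf{I}}

\begin{document}

\title{Linear Convergence of Stochastic Generalized Mirror Descent\\ without Power Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Polyak-{\L}ojasiewicz (PL) inequality gives a linear rate for stochastic gradient descent on interpolating problems, convex or not. Radhakrishnan, Belkin and Uhler extended this to stochastic generalized mirror descent by expanding the inverse mirror in a power series. Their argument needs analyticity, bounds on derivatives of every order, and a step size capped in terms of the current gradients. We give a short proof of linear convergence that needs none of the three. It applies the PL inequality and one standard inequality for smooth convex functions to a Bregman-Moreau envelope of the loss. Keeping only their bound on second derivatives, we also obtain their fixed-step estimate with its exact constants, which closes a gap in the original argument.
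\end{abstract}

\section{Introduction}

For stochastic gradient descent (SGD), a linear rate under the PL inequality takes only a few lines \cite{BBM,VBS}. The update is linear in the sampled gradient, so it can be averaged inside the descent lemma. \emph{Stochastic generalized mirror descent} (SGMD) minimizes $f=\frac1n\sum_{i=1}^n f_i$ through an invertible mirror $\phi:\R^d\to\R^d$:
\begin{equation}\label{eq:update}
\phi(w^{(t+1)})=\phi(w^{(t)})-\eta^{(t)}\nabla f_{i_t}(w^{(t)}).
\end{equation}
Here the displacement $w^{(t+1)}-w^{(t)}$ is nonlinear in the sampled gradient, and its mean need not be a descent direction.

The main theorem of Radhakrishnan, Belkin and Uhler \cite[Theorem 3]{RBU}, restated below as Theorem A, says that SGMD still converges linearly. Their proof writes the displacement as a multivariate power series, estimates every order, and restricts the step so that the estimates can be summed. We measure progress by a different function, whose change is bounded by a term linear in the sampled gradient plus its squared norm. Averaging then works as it does for SGD. Our results are as follows.

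\begin{enumerate}
\item We prove linear convergence over the whole step size range of Theorem A, assuming about $\phi$ only the bounds on its Jacobian (Theorem \ref{thm:envelope}). The proof uses no expansion of $\phi^{-1}$, and the result does not involve $d$ or $n$.
\item With a bound on second derivatives, a one-variable Taylor formula improves the one-step inequality that \cite{RBU} derives from the series (Theorem \ref{thm:onestep}).
\item Combining the two gives the fixed-step estimate of Theorem A with leading constant $1$ (Theorem \ref{thm:fixed}). The derivation in \cite{RBU} uses a bound on the gradients along every sample path, and that bound can fail (Appendix \ref{app:gap}).
\end{enumerate}

\section{Related Work}

The PL analysis of gradient descent is due to Polyak \cite{Polyak} and was extended to many other methods in \cite{KNS}. Linear rates for SGD under interpolation appear in \cite{BBM,VBS}. Like \cite{RBU}, we follow \cite{BBM} in bounding the second moment of the sampled gradient by the loss. D'Orazio et al.\ \cite{DLLM} treat stochastic mirror descent under interpolation, but their non-convex PL result is for quadratic potentials. We know of no proof of Theorem A later than \cite{RBU}.

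Davis and Drusvyatskiy \cite{DD} introduced the Moreau envelope as a Lyapunov function for non-convex stochastic methods. The Bregman version is due to Zhang and He \cite{ZH} and to Davis, Drusvyatskiy and MacPhee \cite{DDM}, who obtain sublinear rates to stationarity. Our inequality \eqref{eq:mirror} is the standard first step of those analyses. Closest to our setting, Fatkhullin and He \cite{FH} use a weighted sum of the loss and its envelope. Under bounded variance and a Bregman proximal PL condition, their Theorem 4.7 bounds the best expected loss among points one full-gradient step away from the iterates. Envelopes also appear in recent sharp analyses of convex SGD \cite{CR,GS}.

What we add to the envelope method is the use of cocoercivity in \eqref{eq:aim}, which yields exactly the step size range of \cite{RBU}, and the passage back to the loss with constant $1$. The latter joins a local and a global Lyapunov function, an idea familiar in control theory \cite{AP}. The proof of Theorem \ref{thm:onestep} is the argument of \cite{RBU} stopped at second order.

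\section{Algorithm Description and Preliminaries}

In \eqref{eq:update} the indices $i_t\in[n]$ are independent and uniform. The step $\eta^{(t)}>0$ may depend on the past, but is chosen before $i_t$. Unmarked norms are Euclidean.

\begin{definition}
A differentiable function $f$ is \emph{$L$-smooth} if $\nabla f$ is $L$-Lipschitz. For $\mu>0$, it is \emph{$\mu$-PL$^*$} if $\|\nabla f(x)\|^2\ge 2\mu f(x)$ for all $x$.
\end{definition}

\textbf{Standing assumptions.} Each $f_i:\R^d\to\R$ is non-negative and $L$-smooth, and $f$ is $\mu$-PL$^*$. We exclude the trivial case $f\equiv0$. The mirror $\phi$ is a $C^1$ bijection of $\R^d$, and for some $\alpha_l,\alpha_u>0$,
\begin{equation}\tag{a}\label{eq:a}
\alpha_l\I\preceq\J_\phi(x)\preceq\alpha_u\I\qquad\text{for all }x.
\end{equation}
Here $\preceq$ is the usual order on symmetric matrices. Since $\J_\phi$ is symmetric, $\phi=\nabla\psi$ for an $\alpha_l$-strongly convex function $\psi$. We write
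\[
\bar\eta=\frac{4\mu\alpha_l^2}{5L^2\alpha_u}.
\]

\begin{theoremA}[{\cite[Theorem 3]{RBU}}]
Assume in addition that $\phi$ and $\phi^{-1}$ are analytic, and that for every $k\ge2$ all partial derivatives of order $k$ of each $\phi^{-1}_j$ are bounded in absolute value by $\frac{k!\,\mu}{2\alpha_udL}$. Then SGMD converges linearly for
\begin{equation}\label{eq:cap}
\eta^{(t)}<\min\Big(\bar\eta,\ \frac{1}{2\sqrt d\,\max_i\|\nabla f_i(w^{(t)})\|}\Big).
\end{equation}
Moreover, if the fixed step $\eta=\bar\eta/2$ satisfies $\eta\sqrt{2dnLf(w^{(0)})}<\frac12$, then with this step
\begin{equation}\label{eq:rate}
\E f(w^{(T)})\le\Big(1-\frac{\alpha_l^2\mu^2}{5\alpha_u^2L^2}\Big)^{T}f(w^{(0)})\qquad\text{for all }T\ge0.
\end{equation}
\end{theoremA}

As in the proof in \cite{RBU}, the first assertion refers to a contraction in expectation by a factor depending on the step. No uniform rate is possible if the steps may shrink arbitrarily fast. The fixed step is printed in \cite{RBU} with $\alpha_u^2$ in place of $\alpha_u$. Appendix \ref{app:statement} shows that this must be a misprint, and that the symmetry in \eqref{eq:a} is necessary. The further hypothesis in \cite{RBU} that every $f_i$ vanishes where $f$ does is automatic from non-negativity.

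We use three textbook inequalities \cite{Nesterov}, and recall why they hold.

\begin{lemma}\label{lem:smooth}
Let $H$ be $M$-smooth and bounded below. Then
\begin{enumerate}
\item[(i)] $H(y)\le H(x)+\langle\nabla H(x),y-x\rangle+\frac M2\|y-x\|^2$;
\item[(ii)] $\|\nabla H(x)\|^2\le2M(H(x)-\inf H)$;
\item[(iii)] if $H$ is convex and $y$ minimizes $H$, then $\langle\nabla H(x),x-y\rangle\ge\frac1M\|\nabla H(x)\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Integrating the gradient along a segment gives (i), and $y=x-\nabla H(x)/M$ gives (ii). For (iii), add (ii) for $H$ at $x$ to (ii) for $H-\langle\nabla H(x),\cdot\rangle$ at $y$. The latter function is minimized at $x$.
\end{proof}

\textbf{Normalization.} Replace $\phi(x)$ by $\phi(x/\alpha_l)$, $f_i(x)$ by $\frac{\alpha_l^2}{L}f_i(x/\alpha_l)$, $w^{(t)}$ by $\alpha_lw^{(t)}$, and $\eta^{(t)}$ by $L\eta^{(t)}/\alpha_l$. This turns $(L,\mu,\alpha_l,\alpha_u)$ into $(1,\mu/L,1,\alpha_u/\alpha_l)$ and preserves \eqref{eq:update} and the hypotheses and conclusions of our theorems. In the proofs we therefore take
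\[
L=\alpha_l=1,\qquad \varepsilon:=\mu/\alpha_u,\qquad \bar\eta=\tfrac45\varepsilon .
\]
For one step from $w$ to $w^+$, write $g_i=\nabla f_i(w)$ and $g=\nabla f(w)$, and let $\E_i$ be the average over $i$. The PL$^*$ inequality, Lemma \ref{lem:smooth}(ii), and $\|\J_{\phi^{-1}}\|\le1$ give
\begin{equation}\label{eq:basic}
\E_ig_i=g,\qquad 2\mu f(w)\le\|g\|^2\le\E_i\|g_i\|^2\le2f(w),\qquad \|w^+-w\|\le\eta\|g_i\|.
\end{equation}
In particular $\varepsilon\le\mu\le1$. The average $f$ is $1$-smooth, so inserting $\|\nabla f\|\le\sqrt{2f}$ into Lemma \ref{lem:smooth}(i) bounds $f(y)$ by $(\sqrt{f(x)}+\|x-y\|/\sqrt2)^2$. Hence
\begin{equation}\label{eq:sqrt}
\big|\sqrt{f(x)}-\sqrt{f(y)}\big|\le\|x-y\|/\sqrt2 .
\end{equation}

\section{Sufficient Conditions for Linear Convergence}

\subsection{Envelope Analysis for Linear Convergence of SGMD}

The first assertion of Theorem A holds under the standing assumptions alone, and the second term in \eqref{eq:cap} can be dropped.

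\begin{theorem}\label{thm:envelope}
Suppose $\eta^{(t)}<\bar\eta$ for all $t$, and let $q_t=1-\frac{3L^2}{2\alpha_l^2}\eta^{(t)}(\bar\eta-\eta^{(t)})\in(0,1)$. Then
\[
\E\Big[\frac{f(w^{(T)})}{q_0\cdots q_{T-1}}\Big]\le\frac53f(w^{(0)}).
\]
In particular, $\E f(w^{(T)})$ decays geometrically whenever the steps stay in a fixed compact subinterval of $(0,\bar\eta)$.
\end{theorem}

\begin{proof}
Let $D(x,w)=\psi(x)-\psi(w)-\langle\phi(w),x-w\rangle\ge\frac12\|x-w\|^2$, and define
\[
H_w(x)=f(x)+\tfrac32D(x,w),\qquad F(w)=\min_xH_w(x).
\]
Since $f$ is $1$-smooth, $H_w$ is strongly convex, and it is smooth with constant $1+\frac32\alpha_u\le\frac52\alpha_u$. Let $y$ be its minimizer. By \eqref{eq:sqrt} and Cauchy-Schwarz, $f(w)\le(\sqrt{f(y)}+\sqrt{D(y,w)})^2\le(1+\frac23)H_w(y)$. Also $H_w(w)=f(w)$, so
\begin{equation}\label{eq:sandwich}
F\le f\le\tfrac53F.
\end{equation}
Because $\nabla H_w(w)=g$, Lemma \ref{lem:smooth}(iii) and the PL$^*$ inequality give
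\begin{equation}\label{eq:aim}
\langle g,w-y\rangle\ge\frac{2}{5\alpha_u}\|g\|^2\ge\bar\eta f(w).
\end{equation}
The definition of $D$ and the update $\phi(w)-\phi(w^+)=\eta g_i$ give
\begin{equation}\label{eq:mirror}
\begin{aligned}
D(y,w^+)-D(y,w)&=-\eta\langle g_i,w-y\rangle+\eta\langle g_i,w-w^+\rangle-D(w^+,w)\\
&\le-\eta\langle g_i,w-y\rangle+\tfrac12\eta^2\|g_i\|^2 .
\end{aligned}
\end{equation}
Now $F(w^+)\le H_{w^+}(y)$, and $y$ does not depend on $i$. Averaging \eqref{eq:mirror} and using \eqref{eq:basic}, \eqref{eq:aim} and $F\le f$, we get
\begin{equation}\label{eq:contract}
\E_iF(w^+)\le F(w)-\tfrac32\eta(\bar\eta-\eta)f(w)\le\big(1-\tfrac32\eta(\bar\eta-\eta)\big)F(w).
\end{equation}
Divide by the last factor, iterate, and apply \eqref{eq:sandwich}.
\end{proof}

\subsection{One-Step Decrease of the Loss}

Linear convergence is now proved, and it remains to remove the factor $\frac53$. Of the extra hypotheses in Theorem A we need only the case $k=2$:
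\begin{equation}\tag{b}\label{eq:b}
\phi^{-1}\in C^2,\qquad|\partial_{i_1}\partial_{i_2}\phi_j^{-1}(x)|\le\frac{\mu}{\alpha_udL}\quad\text{for all }x\in\R^d\text{ and }i_1,i_2,j\in[d].
\end{equation}

\begin{theorem}\label{thm:onestep}
Assume \eqref{eq:b}. If $\eta\le\bar\eta$ and $\sqrt d\,\eta\|\nabla f(w)\|\le\frac12$, in particular under \eqref{eq:cap}, then
\[
\E_if(w^+)\le\Big(1-\frac{3\mu\eta}{2\alpha_u}+\frac{L^2\eta^2}{\alpha_l^2}\Big)f(w)\le\Big(1-\frac{7\mu\eta}{10\alpha_u}\Big)f(w).
\]
\end{theorem}

\begin{proof}
The scalar function $p(\tau)=\langle g,\phi^{-1}(\phi(w)-\tau g_i)\rangle$ satisfies $|p''|\le\frac\varepsilon d\|g\|_1\|g_i\|_1^2\le\varepsilon\sqrt d\,\|g\|\|g_i\|^2$. Therefore
\[
\langle g,w^+-w\rangle=p(\eta)-p(0)\le-\eta\,g^{\top}\J_\phi(w)^{-1}g_i+\tfrac12\eta^2\varepsilon\sqrt d\,\|g\|\|g_i\|^2.
\]
Insert this into Lemma \ref{lem:smooth}(i) and average, using \eqref{eq:basic} and $g^\top\J_\phi(w)^{-1}g\ge\|g\|^2/\alpha_u\ge2\varepsilon f(w)$. For every $\eta>0$ this gives
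\begin{equation}\label{eq:local}
\E_if(w^+)\le\Big(1-\varepsilon\eta\big(2-\sqrt d\,\eta\|g\|\big)+\eta^2\Big)f(w),
\end{equation}
and both claims follow.
\end{proof}

\textbf{Remark.} The factor obtained in \cite{RBU} under \eqref{eq:cap} is the larger quantity $1-\frac{\mu\eta}{\alpha_u}+\frac{L^2\eta^2}{\alpha_l^2}+\frac{L^2\eta^2}{4\alpha_u^2}$. Thus Theorem \ref{thm:onestep}, which is independent of Theorem \ref{thm:envelope}, proves the first assertion of Theorem A also in its step-by-step form.

\subsection{The Exact Bound for a Fixed Step Size}

Inequality \eqref{eq:local} loses no constant, but it is useful only while the loss is moderate. Inequality \eqref{eq:contract} holds everywhere. We combine them by taking a minimum.

\begin{theorem}\label{thm:fixed}
Assume \eqref{eq:b}. If $\eta=\bar\eta/2$ and $\eta\sqrt{2dnLf(w^{(0)})}\le\frac12$, then \eqref{eq:rate} holds.
\end{theorem}

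\begin{proof}
Here $\varepsilon=\frac52\eta$, and the factor in \eqref{eq:rate} is $q=1-\frac54\eta^2$. If $n=1$, the method is deterministic. By induction the loss never exceeds $f(w^{(0)})$, and Theorem \ref{thm:onestep} applies at every step with factor $1-\frac74\eta^2\le q$.

Let $n\ge2$ and $r=\sqrt{f(w^{(0)})}$. With $x_+=\max(x,0)$, set
\[
W=f+\tfrac32\big(\sqrt f-r\big)_+^2,\qquad V=\min\big(\tfrac53F,\,W\big).
\]
By \eqref{eq:sandwich}, $V\ge f$, with equality at $w^{(0)}$. So it suffices to show that $\E_iV(w^+)\le qV(w)$ for every $w$. Where $V(w)=\frac53F(w)$, this follows from \eqref{eq:contract}, whose factor is $1-\frac32\eta^2\le q$.

Otherwise $V(w)=W(w)<\frac53f(w)$. Put $u=\sqrt{f(w)}>0$, $v=\sqrt{f(w^+)}$ and $s=\min(1,r/u)$. Then $W(w)=(1+\frac32(1-s)^2)u^2$, which forces $s>\frac13$. Since $su\le r$, we have $W(w^+)\le v^2+\frac32(v-su)^2$, that is,
\[
W(w^+)-W(w)\le\tfrac{5-3s}{2}(v^2-u^2)+\tfrac{3s}{2}(v-u)^2 .
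\]
Average the first term by \eqref{eq:local}, noting that $\sqrt d\,\eta\|g\|\le\sqrt{2d}\,\eta r/s\le1/(\sqrt8\,s)$. For the second, \eqref{eq:basic} and \eqref{eq:sqrt} give $\E_i(v-u)^2\le\eta^2u^2$. The result is
\[
\E_iW(w^+)\le W(w)-\tfrac54\eta^2P(s)u^2,\qquad P(s)=(5-3s)\Big(2-\frac1{\sqrt8\,s}\Big)-2 .
\]
The function $P$ is concave for $s>0$, with $P(\frac13)=6-3\sqrt2>\frac53$ and $P(1)=2-\frac1{\sqrt2}>1$. It thus exceeds the convex function $1+\frac32(1-s)^2$ at both ends of $[\frac13,1]$, and hence throughout. So $P(s)u^2\ge W(w)$, and $\E_iV(w^+)\le\E_iW(w^+)\le qW(w)=qV(w)$.
\end{proof}

This completes the proof of Theorem A.

\section{Corollaries of the Analysis}

We record some consequences, keeping the normalization $L=\alpha_l=1$.

\textbf{Convergence of the iterates.} By \eqref{eq:basic}, $\E\|w^{(t+1)}-w^{(t)}\|\le\bar\eta\,(2\E f(w^{(t)}))^{1/2}$. Whenever the expected loss decays geometrically, the iterates therefore converge almost surely, and geometrically in mean. By Fatou's lemma the limit is a zero of $f$, hence a global minimizer.

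\textbf{Time-dependent mirrors.} Theorem \ref{thm:onestep} concerns a single step and the loss itself. It therefore applies to mirrors $\phi^{(t)}$ that are chosen before $i_t$ and satisfy \eqref{eq:a} and \eqref{eq:b}. Theorems \ref{thm:envelope} and \ref{thm:fixed}, like Theorem A, are for a fixed mirror.

\textbf{Steps proportional to the cap.} Let $\eta^{(t)}$ be a fixed fraction of the right side of \eqref{eq:cap}. These steps need not have a deterministic positive lower bound, but the expected loss still decays geometrically. To see this, let $u=\sqrt{f(w)}$, $v=\sqrt{f(w^+)}$ and $m=\min(u,1)$, and note that $\max_i\|g_i\|\le\sqrt{2n}\,u$. Theorem \ref{thm:onestep} and Jensen's inequality give $\E_iv\le u-cm$, while \eqref{eq:basic} and \eqref{eq:sqrt} give $|v-u|\le Cm$, with $c,C>0$ independent of $w$. Take $\lambda=\min(1,\frac1C,\frac{c}{2C^2})$. Since $e^x\le1+x+x^2$ for $|x|\le1$, and $m\ge1-e^{-\lambda u}$,
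\[
\E_ie^{\lambda v}-1\le e^{\lambda u}\big(1-\tfrac12\lambda cm\big)-1\le\big(1-\tfrac12\lambda c\big)(e^{\lambda u}-1).
\]
Iterate and use $u^2\le2\lambda^{-2}(e^{\lambda u}-1)$.

\textbf{Full gradients.} The deterministic result \cite[Theorem 2]{RBU} needs no series either. In that case $w^+-w=-\eta Ag$, where $A$ is an average of $\J_{\phi^{-1}}$ along a segment, so $\alpha_u^{-1}\I\preceq A\preceq\I$. Lemma \ref{lem:smooth}(i) gives $f(w^+)\le f(w)-\eta(1-\frac\eta2)g^\top Ag$. Under the PL inequality $\|\nabla f\|^2\ge2\mu(f-\min f)$, the gap $f-\min f$ contracts by $1-\varepsilon\eta(2-\eta)$ for all $\eta<2$. At $\eta=\frac{2}{5\alpha_u}$ this is at most $1-\frac{16\mu}{25\alpha_u^2}$, which improves the factor $1-\frac{\mu^2}{5\alpha_u^2}$ stated there.

\section{Conclusion}

Linear convergence of SGMD follows from the Jacobian bounds on the mirror, because the envelope $F$ contracts in expectation and is within a factor $\frac53$ of the loss. Second derivatives of the inverse mirror are used only to remove that factor. Analyticity and higher derivatives are not used at all. Since $F$ depends on the mirror, a natural next question is how quickly a time-dependent mirror can vary before Theorem \ref{thm:envelope} fails.

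\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

These examples support our comments on \cite{RBU}. The proofs above do not use them.

\subsection{A Fixed Step Need Not Respect the Cap}\label{app:gap}

The remark following \cite[Theorem 3]{RBU} passes to a fixed step through the bound $\max_i\|\nabla f_i(w^{(t)})\|\le\sqrt{2nLf(w^{(0)})}$. However, the loss decreases only in expectation. Take $d=1$, $n=3$, $\phi(x)=x$, and
\[
f_j(x)=\tfrac12x^2(1+\sin\theta_j),\qquad\theta_j=4\log|x|+\tfrac{2\pi j}{3},\qquad f_j(0)=0.
\]
Each $f_j$ is non-negative and $C^1$, with bounded second derivative on $x\ne0$. So the $f_j$ are $L$-smooth for some $L$, and their average $f=x^2/2$ is $1$-PL$^*$. We have $f_j'(x)/x=1+\sin\theta_j+2\cos\theta_j$. Among three equally spaced angles, one has sine at most $-\frac12$. Hence at every $x\neq0$ some $j$ satisfies $f_j'(x)/x\le1-\sqrt5/2<0$.

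For any fixed $\eta>0$ and $w^{(0)}\ne0$, drawing such an index at each step makes $|w^{(t)}|$ grow geometrically. Since $\max_j|f_j'(x)|\ge|x|$, both the quoted bound and \eqref{eq:cap} fail after finitely many steps with positive probability. This is why Theorem \ref{thm:fixed} cannot be obtained just by iterating Theorem \ref{thm:onestep}.

\subsection{Two Points in the Statement of Theorem A}\label{app:statement}

Take $n=1$, $f(x)=\|x\|^2/2$, and $w^{(0)}$ small and non-zero.

\emph{The step size.} For $\phi(x)=x/10$, the printed step $2\mu\alpha_l^2/(5L^2\alpha_u^2)=2/5$ gives $w^+=-3w$, so the method diverges. The intended step is $\bar\eta/2$, which is the quantity appearing in the hypothesis on $f(w^{(0)})$ in \cite{RBU}.

\emph{Symmetry.} For $\phi(x_1,x_2)=(x_1-2x_2,\,2x_1+x_2)$ we have $v^\top\J_\phi v=\|v\|^2$ for all $v$. Yet the step $\eta=2/5$ multiplies $f$ by $109/125>4/5$. So \eqref{eq:rate} would be false if \eqref{eq:a} constrained only the quadratic form of a non-symmetric Jacobian.

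\end{document}
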